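\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}

\begin{document}

\title[Weights for convolution products]{Weighted Poincar\'e inequalities for convolution products: sharp exponents and counterexamples.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We answer a question of Cattiaux, Cordero-Encinar and Guillin about the weight in the Poincar\'e inequality of a convolution product. Let $d\ge2$ and $\br x=(1+|x|^2)^{1/2}$. Suppose that two probability measures on $\R^d$ satisfy the inequality with the Cauchy weight $\br x$, and that their densities lie, up to constants, between $\br x^{-d-b}$ and $\br x^{-d-a}$, where $0<a\le b$. If $b\le 2a$, their convolution keeps this weight. If $b>2a$, it admits the weight $\br x^{(d+2+b)/(d+2+2a)}$, and we construct examples for which no weight of smaller order works. We also find the sharp exponent for Subbotin type measures. Without a lower bound on the densities, the loss can be arbitrarily large as soon as the weight of the factors tends to infinity. On the line, for measures with locally bounded potentials, every weight that increases away from the origin is preserved.
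\end{abstract}

\maketitle

\section{Introduction}

The Poincar\'e inequality passes from two independent random vectors to their sum, with subadditive constants (see e.g.\ \cite[Proposition 1.1]{WW}). For heavy tailed laws it has two usual substitutes. The first is the weak Poincar\'e inequality of \cite{RW},
$$\Var_\mu(f)\le\beta_\mu(s)\int|\nabla f|^2d\mu+s\Osc^2(f),$$
which is again stable: $\beta_{\mu*\nu}(s)\le\beta_\mu(s/2)+\beta_\nu(s/2)$ by \cite[Proposition 2.1]{CCG}. The second is the weighted Poincar\'e inequality
\begin{equation}\label{P}
\Var_\mu(f)\le C\int|\nabla f|^2\,\omega^2\,d\mu ,
\end{equation}
together with its converse form
\begin{equation}\label{cP}
\inf_c\int (f-c)^2\,\omega^{-2}\,d\mu\le C\int|\nabla f|^2d\mu .
\end{equation}
We say that $\mu$ satisfies $P(\omega)$, respectively $cP(\omega)$, if \eqref{P}, respectively \eqref{cP}, holds for some finite $C$. Write $\br x=(1+|x|^2)^{1/2}$. The generalized Cauchy distributions, with densities proportional to $\br x^{-d-a}$, have the weight $\br x$. The Subbotin distributions, with densities proportional to $e^{-|x|^\alpha}$ for $0<\alpha<1$, have the weight $\br x^{1-\alpha}$. See \cite{BL,CGGR,Hug}.

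\medskip
\noindent\textbf{The convolution problem.}
Inequality \eqref{P} gives a spectral gap to the $\mu$-reversible diffusion with diffusion coefficient $\omega^2$. Annealed samplers run through convolution products, so one would like to choose this coefficient from information on the factors alone. In \cite{CCG}, after Remark 3.8, Cattiaux, Cordero-Encinar and Guillin ask which weight a convolution product has. They expect that a compactly supported factor does not change it.

\subsection{What is known}

Let $X$ and $Y$ be independent with laws satisfying $P(\omega)$, and let $Z=X+Y$. Tensorization gives
\begin{equation}\label{tensor}
\Var f(Z)\le C\,\E\big[|\nabla f(Z)|^2\,(\omega^2(X)+\omega^2(Y))\big],
\end{equation}
see \cite[Proposition 3.1 (5)]{CCG}. The resulting weight is a conditional expectation given $Z$, and it may be large when $X$ and $Y$ nearly cancel. For two generalized Cauchy distributions, \cite[Remark 3.8]{CCG} shows that the convolution is a bounded perturbation of the heavier factor, so that the weight $\br x$ survives. Convolution products are also studied in \cite{WW} for Poincar\'e, super Poincar\'e and log-Sobolev inequalities, and in \cite{CZ} for weak Poincar\'e inequalities. Both papers give sufficient conditions, mainly of Lyapunov type. We are not aware of an earlier example in which a weight shared by the two factors is lost.

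\subsection{The cost of cancellation}

We show that in dimension $d\ge2$ cancellation is a true obstruction, and we compute its cost. Suppose that $X$ and $Y$ have clusters near two distant and almost opposite points, and that each cluster is joined to the rest of the space through a region of low density. The weight is large there and compensates for these bottlenecks. But the sum of the clusters lies much closer to the origin, where the weight is small, and it inherits the bottleneck.

Bounds on the densities limit this effect. For densities between $\br x^{-d-b}$ and $\br x^{-d-a}$, the weight $\br x$ becomes in the worst case
$$\br x^{\theta},\qquad \theta=\max\Big(1,\frac{d+2+b}{d+2+2a}\Big).$$
The extremal examples use periodic arrays of clusters. A direct estimate of the weight in \eqref{tensor} gives a larger exponent when $b>2a$, so the matching upper bound needs a different argument, based on a Lyapunov function.

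\subsection{Outline and contributions}

Section \ref{sec2} contains the tools and the cases without loss, for measures with locally bounded potentials. These are a compactly supported or Poincar\'e factor, for weights of moderate variation (Proposition \ref{light}, which confirms the expectation of \cite{CCG}), and dimension one, for weights increasing away from the origin (Theorem \ref{line}). The rest of the paper concerns $d\ge2$. Section \ref{sec3} proves the main result, the sharp exponent for Cauchy type measures (Theorem \ref{cauchy}). Section \ref{sec4} shows that the weight of the factors alone gives no control, however slowly it tends to infinity (Theorem \ref{noweight}). It also finds the sharp exponent for Subbotin type measures (Theorem \ref{subbotin}).

\section{Tools, and cases where the weight is preserved.}\label{sec2}

A \emph{weight} is a locally bounded measurable function $\omega\ge1$ on $\R^d$. It is \emph{moderate} if $\omega(x)/\omega(y)$ is bounded for $|x-y|\le1$. Powers of $\br x$ and Lipschitz weights are moderate. A probability measure is \emph{regular} if it equals $e^{-V}dx$ with $V$ locally bounded. Test functions are bounded and Lipschitz, and $B_r$ is the closed ball of radius $r$ centered at $0$. The constants in $\lesssim$ and $\asymp$ may depend on the dimension, the measures, the weights and the exponents. They never depend on the test function, on the point, or on the index $k$ of a sequence.

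It is convenient to replace \eqref{P} and \eqref{cP} by
\begin{align}
\int g^2d\mu&\lesssim\int|\nabla g|^2\omega^2d\mu+\int_{B_r}g^2dx,\label{L}\\
\int g^2\omega^{-2}d\mu&\lesssim\int|\nabla g|^2d\mu+\int_{B_r}g^2dx.\label{cL}
\end{align}
These make sense for finite measures and are stable under finite sums. The next three lemmas are of a standard kind.

\begin{lemma}\label{local}
The following hold.
\begin{enumerate}
\item Let $\mu$ be a probability measure whose density is locally bounded away from $0$. If \eqref{L}, respectively \eqref{cL}, holds for some $r$, then $\mu$ satisfies $P(\omega)$, respectively $cP(\omega)$.
\item A regular measure satisfying $P(\omega)$ satisfies \eqref{L} with $r=1$.
\item If $D$ is a cube of side $s$ and $E\subset D$ has volume at least $c|D|$, then
$$\int_Dg^2dx\le C(c,d)\Big(s^2\int_D|\nabla g|^2dx+\int_Eg^2dx\Big).$$
\end{enumerate}
\end{lemma}

\begin{lemma}\label{cone}
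Let $\Gamma\subset\R^d$ be a measurable cone with vertex $0$, possibly $\R^d$. The measure $h(|x|)\one_\Gamma(x)dx$ satisfies \eqref{L} with $r=2$ in each of the following cases:
\begin{enumerate}
\item $h(t)=\br t^{-d-a}$ with $a>0$, and $\omega=\br\cdot$;
\item $h(t)=e^{-t^\gamma}$ and $\omega=\br\cdot^{1-\alpha}$, with $0<\alpha\le1$ and $\gamma\ge\alpha$;
\item $h=e^{-\Phi}$ with $\Phi$ locally Lipschitz on $[0,\infty)$ and $\Phi'\ge1$, and $\omega=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bottlenecks]\label{neck}
Let $\rho$ be a probability density, locally bounded away from $0$. Let $K_k=z_k+[-r_k,r_k]^d$ with $r_k\ge1$, and assume that the concentric cubes $2K_k$ do not meet $B_1$. Suppose that
\begin{equation}\label{neckhyp}
\sup_{2K_k\setminus K_k}\rho\ \lesssim\ r_k^{2-d}\,\ell_k^{-2}\int_{K_k}\rho\,dx .
\end{equation}
Let $\kappa$ be a probability measure supported in $B_{1/4}$. If $\rho*\kappa$ satisfies $P(\tilde\omega)$ or $cP(\tilde\omega)$ for a weight $\tilde\omega$, then $\sup_{2K_k}\tilde\omega\gtrsim\ell_k$.
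\end{lemma}

The form \eqref{L} settles the case of a light factor.

\begin{proposition}\label{light}
Let $\omega$ be a moderate weight and let $\mu$ be a regular measure satisfying $P(\omega)$. Let $\nu$ be a probability measure which is compactly supported, or which has a density and satisfies the ordinary Poincar\'e inequality. Then $\mu*\nu$ satisfies $P(\omega)$. Convolution with a compactly supported probability measure also preserves \eqref{cL}, with a larger $r$.
\end{proposition}

These four statements are proved in Appendix \ref{app}. On the line both factors may be heavy.

\begin{theorem}\label{line}
Let $d=1$, and let $\omega$ be a weight which is non-decreasing on $[0,\infty)$ and non-increasing on $(-\infty,0]$. If two regular measures $\mu$ and $\nu$ satisfy $P(\omega)$, so does $\mu*\nu$.
\end{theorem}

\begin{proof}
As is usual for Hardy inequalities \cite{Mu}, we reduce to monotone functions. Given a test function $f$ and $n\ge1$, put $h(z)=\min(n,\int_0^{z_+}|f'|)$. Let $X'$ and $Y'$ be independent, with laws $\mu$ and $\nu$ conditioned on $[0,\infty)$, and let $Z'=X'+Y'$. The conditioned laws stochastically dominate the original ones, so $\int h^2d(\mu*\nu)\le\E h^2(Z')$.

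Let $u\ge0$ be a non-decreasing test function. Applying \eqref{L} with $r=1$ to $u(x_+)$, and using $u(0)^2\le\int_0^1u^2$, we get
$$\E u^2(X')\lesssim\E[u'(X')^2\omega^2(X')]+\E[u^2(X')\one_{X'\le1}].$$
The same holds for $Y'$. We apply this to $h(X'+Y')$ in the first variable, and then to the remainder in the second variable. This yields
$$\E h^2(Z')\lesssim\E\big[f'(Z')^2(\omega^2(X')+\omega^2(Y'))\big]+h^2(2).$$
Now $\omega(X')$ and $\omega(Y')$ are at most $\omega(Z')$, and the law of $Z'$ is at most a constant times $\mu*\nu$. Moreover $h^2(2)\le2\int_0^2f'^2$, and the density of $\mu*\nu$ is bounded below on $[0,2]$. Letting $n\to\infty$ gives
$$\int_0^\infty(f-f(0))^2d(\mu*\nu)\lesssim\int f'^2\omega^2d(\mu*\nu).$$
The negative half line is treated in the same way.
\end{proof}

\section{The sharp exponent for Cauchy type measures.}\label{sec3}

For $0<a\le b$, let $\mathcal C(a,b)$ be the set of probability measures on $\R^d$ which satisfy $P(\br\cdot)$ and have a density $p$ such that
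$$\br x^{-d-b}\lesssim p(x)\lesssim\br x^{-d-a}.$$

\begin{theorem}\label{cauchy}
Let $d\ge2$ and $0<a_i\le b_i$ for $i=1,2$. Put
$$A=a_1+a_2,\qquad b=\min(b_1,b_2),\qquad\theta=\max\Big(1,\frac{d+2+b}{d+2+A}\Big).$$
\begin{enumerate}
\item If $\mu_i\in\mathcal C(a_i,b_i)$ for $i=1,2$, then $\mu_1*\mu_2$ satisfies $P(\br\cdot^\theta)$.
\item If $b>A$, there are $\mu_i\in\mathcal C(a_i,b_i)$ with smooth densities such that $\mu_1*\mu_2$ fails $P(\tilde\omega)$ for every weight with $\tilde\omega(x)=o(|x|^\theta)$ at infinity. If $(a_1,b_1)=(a_2,b_2)$, one can take $\mu_1=\mu_2$.
\end{enumerate}
In particular, the weight $\br\cdot$ is preserved for all such pairs if and only if $b\le A$.
\end{theorem}

\begin{example}\textbf{Perturbed Cauchy distributions.}
Let $\nu_a$ be the generalized Cauchy distribution of index $a$ on $\R^d$, $d\ge2$, and let $\tau\ge0$. The class $\mathcal C(a,a+\tau)$ consists of the probability measures $e^{-U}d\nu_a$ which keep the weight $\br x$ and satisfy
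$$-C\le U(x)\le\tau\ln\br x+C$$
for some $C$. All products of two such measures keep the weight exactly when $\tau\le a$. Beyond this threshold the sharp exponent is $1+(\tau-a)/(d+2+2a)$.

If $\mu_2$ is itself a generalized Cauchy distribution, we may take $b_2=a_2$, so that $b<A$. There is then no loss, whatever $a_1$ and $b_1$ are. This extends the weighted inequality of \cite[Remark 3.8]{CCG}.\hfill$\diamondsuit$
\end{example}

\subsection{The upper bound}

A Poincar\'e inequality produces a Lyapunov function $\varphi$ \cite{CGZ,CG}, and it is recovered by testing the Lyapunov condition against $g^2/\varphi$ \cite{BBCG}. We follow these two known steps, but stop before completing the square. This will allow us to lower the weight where $X$ and $Y$ cancel. Write $\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,\br x^2d\mu$.

\begin{lemma}\label{lyap}
Let $\mu$ be a regular measure satisfying $P(\br\cdot)$. There are $\lambda>0$ and a non-negative $W\in L^2(\mu)$ such that every test function with $\mathcal E(g,g)<\infty$ satisfies
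\begin{equation}\label{W1}
\int(\lambda+W^2)g^2d\mu\le2\int|g|\,|\nabla g|\,\br xW\,d\mu+\int_{B_1}g^2d\mu .
\end{equation}
Moreover, for $M\ge2$,
\begin{equation}\label{W2}
\int_{|x|\ge M}W^2d\mu\le20\,\mu(|x|\ge M/2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of those $g\in H^1_{\rm loc}(\R^d)$ for which $\int g^2d\mu+\mathcal E(g,g)$ is finite. Smooth compactly supported functions are dense in $\mathcal H$. Indeed, the usual cut-off functions $\chi_n=\chi(\cdot/n)$ satisfy $\br x|\nabla\chi_n|\lesssim\one_{|x|\ge n}$, and after cutting off one can mollify. Hence Lemma \ref{local} (2) gives $\lambda>0$ such that
$$2\lambda\int g^2d\mu\le\mathcal E(g,g)+\int_{B_1}g^2d\mu,\qquad g\in\mathcal H.$$
The form $\mathcal Q(f,g)=\mathcal E(f,g)+\int(\one_{B_1}-\lambda)fg\,d\mu$ is therefore continuous and coercive. Let $u\in\mathcal H$ solve $\mathcal Q(u,g)=\lambda\int g\,d\mu$ for all $g\in\mathcal H$. Taking $g=u_-=\max(-u,0)$ gives $-\mathcal Q(u_-,u_-)\ge0$, so $u\ge0$. Thus $\varphi=1+u\ge1$ belongs to $\mathcal H$ and satisfies $\mathcal Q(\varphi,g)=\int_{B_1}g\,d\mu$ for all $g\in\mathcal H$.

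Put $W=\br x|\nabla\varphi|/\varphi\in L^2(\mu)$. For $g$ as in the statement, $g^2/\varphi$ belongs to $\mathcal H$ and
$$0\le\mathcal Q(\varphi,g^2/\varphi)=\int\Big(2g\,\br x^2\,\frac{\nabla g\cdot\nabla\varphi}{\varphi}-g^2W^2+(\one_{B_1}-\lambda)g^2\Big)d\mu .$$
This proves \eqref{W1}.

The bound \eqref{W2} is a logarithmic Caccioppoli estimate. Take $g$ equal to $0$ on $B_{M/2}$ and to $1$ outside $B_M$, with $|\nabla g|\le2/M$. By \eqref{W1} and the Cauchy--Schwarz inequality,
$$\int W^2g^2d\mu\le4\,\mathcal E(g,g)\le16\,(1+M^{-2})\,\mu(|x|\ge M/2).$$
Since $M\ge2$, \eqref{W2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy} (1)]
Let $X$ and $Y$ be independent with laws $\mu_1$ and $\mu_2$ and densities $p_1$ and $p_2$. Let $\rho$ be the density of $Z=X+Y$. Restricting either variable to $B_1$ shows that
\begin{equation}\label{rholow}
\rho(z)\gtrsim\br z^{-d-b}.
\end{equation}
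We prove \eqref{L} for $\rho$ and $\omega=\br\cdot^\theta$. Let $g$ be a test function with
$$I:=\E\big[|\nabla g(Z)|^2\br Z^{2\theta}\big]<\infty .$$
Take $\lambda$ and $W$ from Lemma \ref{lyap} for $\mu_1$. Since $I<\infty$, \eqref{W1} applies to $g_y=g(\cdot+y)$ for $\mu_2$-almost every $y$. With $t=\min(\br x,4\br{x+y}^\theta)$, we have
$$2|g_y|\,|\nabla g_y|\,\br xW\le t^2|\nabla g_y|^2+g_y^2W^2\,\frac{\br x^2}{t^2}.$$
Where $t=\br x$, the last term is absorbed by the left hand side of \eqref{W1}. Integrating in $y$, we obtain
\begin{equation}\label{main}
\lambda\,\E g^2(Z)\le16\,I+\int g^2(z)J(z)\,dz+\E[g^2(Z)\one_{|X|\le1}],
\end{equation}
where
$$J(z)=\br z^{-2\theta}\int_{\br x>4\br z^\theta}\br x^2\,W^2(x)\,p_2(z-x)\,\mu_1(dx).$$

On this domain of integration $|x|\ge2\br z^\theta$ and $\br{z-x}\ge\br x-|z|\ge\frac34\br x$. Hence $p_2(z-x)\lesssim\br x^{-d-a_2}$. By \eqref{W2}, an annulus $M\le|x|<2M$ contributes at most a constant times $M^{2-d-a_2}M^{-a_1}$ to the integral. Since $d+A>2$, we can sum over $M=2^j\br z^\theta$, $j\ge1$, and get
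$$J(z)\lesssim\br z^{-2\theta}\br z^{\theta(2-d-A)}=\br z^{-\theta(d+A)}.$$
As $\theta(d+A)>d$, Lemma \ref{cone} (1) gives
$$\int g^2J\,dz\lesssim\int|\nabla g|^2\br z^{2-\theta(d+A)}dz+\int_{B_2}g^2dz .$$
By the definition of $\theta$ we have $2-\theta(d+A)\le2\theta-d-b$. So \eqref{rholow} bounds the first integral on the right by a constant times $I$.

It remains to treat the last term of \eqref{main}. For $|x|\le1$, apply \eqref{L} for $\mu_2$ to $g(x+\cdot)$, and use $\br y\le2\br{x+y}$. This gives
$$\E[g^2(Z)\one_{|X|\le1}]\lesssim I+\int_{B_2}g^2dz .$$
Thus \eqref{L} holds, and Lemma \ref{local} (1) concludes.
\end{proof}

\begin{remark}
If one bounds the conditional expectation in \eqref{tensor} by splitting at $|X|=M$, one gets the squared weight $M^2+M^{2-d-A}\br z^{d+b}$. For $b>A$, optimizing in $M$ only gives the exponent $(d+b)/(d+A)$, which is larger than $\theta$.\hfill$\diamondsuit$
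\end{remark}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{cauchy} (2)]
Here $\theta>1$. Choose integers $N_k$ and put
$$R_k=N_k^{1/(\theta-1)},\qquad M_k=N_kR_k=R_k^\theta .$$
We let $N_k$ grow so fast that
\begin{equation}\label{lac}
N_k\ge100,\qquad R_k\ge100,\qquad R_{k+1}\ge100M_k,\qquad M_{k+1}^{d+A}\ge R_k^{d+b}.
\end{equation}
The value of $\theta$ enters through the identity
\begin{equation}\label{balance}
N_k^{-2}M_k^{-d-A}=R_k^{-d-b}.
\end{equation}

\emph{Step 1: the densities.} Define a convex cone and a sequence of pairs of boxes by
\begin{align*}
\Gamma&=\{x:\ x_1\ge2\max_{j\ge2}|x_j|\},\\
Q_k&=\{x:\ -M_k\le x_1\le5M_k,\ \ M_k\le|x_2|\le2M_k,\ \ |x_j|\le M_k\text{ for }j\ge3\}.
\end{align*}
On $Q_k$ we have $M_k\le|x|_\infty\le5M_k$, so these sets are disjoint. The part of $Q_k$ where $x_1\ge4M_k$ lies in $\Gamma$. Next define a periodic array of small cubes and a periodic array of slabs,
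$$\Lambda=\mathbb Z^d+[-\tfrac1{40},\tfrac1{40}]^d,\qquad S=\{x:\ x_2\in\tfrac14+\mathbb Z+[-\tfrac1{40},\tfrac1{40}]\},$$
and set
$$G_k(x)=\one_{Q_k}(x)\big(\one_\Lambda(x/R_k)+\one_S(x/R_k)+N_k^{-2}\big).$$
The cubes are the clusters. The constant term joins them to the slabs, and the slabs lead to the cone. For $i=1,2$ let
$$p_i=F_i+H_i+\sum_kM_k^{-d-a_i}G_k,\qquad F_i=\br x^{-d-b_i},\qquad H_i=\br x^{-d-a_i}\one_\Gamma .$$
Then $\br x^{-d-b_i}\le p_i\lesssim\br x^{-d-a_i}$. Normalizing constants play no role and are omitted.

\smallskip
\emph{Step 2: the factors satisfy $P(\br\cdot)$.} Fix $k$ and drop the index. The set $Q$ is tiled by cubes of side $R$ with vertices in $R\mathbb Z^d$, and the dilated set $RS$ fills a fraction $1/20$ of each of them. Lemma \ref{local} (3) gives
$$\int_Qg^2\lesssim R^2\int_Q|\nabla g|^2+\int_{Q\cap RS}g^2 .$$
The set $Q\cap RS$ is a union of segments of length $6M$ parallel to $e_1$, and the last sixth of each lies in $\Gamma$. The same lemma in dimension one gives
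$$\int_{Q\cap RS}g^2\lesssim M^2\int_{Q\cap RS}|\nabla g|^2+\int_{Q\cap\Gamma}g^2 .$$
Since $G\le3$ and $R^2=M^2N^{-2}$, it follows that
$$\int g^2G\lesssim M^2\int|\nabla g|^2G+\int_{Q\cap\Gamma}g^2 .$$
Multiply by $M^{-d-a_i}$ and sum over $k$, using $\br x\asymp M_k$ on $Q_k$. We obtain
$$\int g^2p_i\lesssim\int|\nabla g|^2\br x^2p_i+\int g^2(F_i+H_i).$$
By Lemma \ref{cone} (1) and Lemma \ref{local} (1), $p_i$ defines an element of $\mathcal C(a_i,b_i)$.

\smallskip
\emph{Step 3: a cluster of the sum.} Let $\rho=p_1*p_2$, fix $k$ again, and put
$$z_k=-Re_1,\qquad K=z_k+[-\tfrac R{20},\tfrac R{20}]^d .$$
Consider the points $v\in R\mathbb Z^d$ with $M+R\le v_2\le2M-R$ and $|v_j|\le M/2$ for $j\ne2$. Their number is of order $N^d$. The cubes of side $R/20$ centered at $v$ and at $z_k-v$ both lie in $Q\cap R\Lambda$, and their sum is $K$. Therefore
\begin{equation}\label{mass}
\int_K\rho\gtrsim M^{-2d-A}N^dR^{2d}=M^{-d-A}R^d .
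\end{equation}

\smallskip
\emph{Step 4: the cluster is isolated.} We claim that
\begin{equation}\label{shell}
\rho(z)\lesssim R^{-d-b}\qquad\text{for }z\in2K\setminus K .
\end{equation}
Such a $z$ satisfies $-1.1R\le z_1\le-0.9R$ and $|z_j|\le R/10$ for $j\ge2$. We go through the terms of the convolution.

(a) \emph{The terms $F_1*p_2$ and $p_1*F_2$.} In $\int F_1(x)p_2(z-x)dx$, the region $|x|_\infty\ge R/2$ contributes $O(R^{-d-b})$. If $|x|_\infty<R/2$, then $y=z-x$ satisfies $y_1\le-0.4R$ and $|y|_\infty\le1.6R$. By \eqref{lac}, $y$ lies neither in $\Gamma$ nor in any $Q_j$. So $p_2(y)=F_2(y)\lesssim R^{-d-b}$, and this region also contributes $O(R^{-d-b})$. The other term is symmetric.

(b) \emph{The terms $H_1*H_2$ and $H_i*G_j$} vanish at $z$. For the first, $\Gamma+\Gamma\subset\Gamma$ and $z\notin\Gamma$. For the others, let $y\in Q_j$ and $x=z-y$, so that $x_1\le M_j-0.9R$. If $j<k$, then $x_1<0$. If $j\ge k$, then $|x_2|\ge M_j/2$ and $x_1<M_j$. In both cases $x\notin\Gamma$.

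(c) \emph{The terms $G_j*G_l$ with $(j,l)\ne(k,k)$}, say with $j\ge l$. If $j<k$, the support lies in $\{|x|_\infty\le10M_{k-1}\}$. If $j\ge k$ and $j>l$, it lies in $\{|x|_\infty\ge M_j/2\}$. Neither set contains $z$. The terms with $j=l>k$, with their coefficients, contribute at most a constant times
$$\sum_{j>k}M_j^{-d-A}\lesssim M_{k+1}^{-d-A}\le R^{-d-b}.$$

(d) \emph{The term $G_k*G_k$.} The $\ell^\infty$ distance from $z/R$ to $\mathbb Z^d$ exceeds $1/20$, so $z/R\notin\Lambda+\Lambda$. The second coordinate of a point of $\Lambda+S$ or of $S+S$ is within $1/20$ of $\frac14+\mathbb Z$ or of $\frac12+\mathbb Z$, whereas $|z_2/R|\le1/10$. So only products involving the constant $N^{-2}$ contribute, and $G_k*G_k(z)\lesssim N^{-2}M^d$. With its coefficient $M^{-2d-A}$, this term is $O(R^{-d-b})$ by \eqref{balance}.

This proves \eqref{shell}.

\smallskip
\emph{Step 5: conclusion.} By \eqref{balance}, \eqref{mass} and \eqref{shell}, condition \eqref{neckhyp} holds with $r_k=R_k/20$ and $\ell_k=M_k$. Let $\mu_i$ be the convolution of the normalized $p_i$ with a fixed smooth probability density supported in $B_{1/8}$. Then $\mu_i\in\mathcal C(a_i,b_i)$ by Proposition \ref{light}. If $\mu_1*\mu_2$ satisfies $P(\tilde\omega)$, Lemma \ref{neck} gives $\sup_{2K_k}\tilde\omega\gtrsim R_k^\theta$. Since $|x|\asymp R_k$ on $2K_k$, this excludes $\tilde\omega(x)=o(|x|^\theta)$.
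\end{proof}

\section{Arbitrary loss, and Subbotin type measures.}\label{sec4}

For a bounded weight, $P(\omega)$ is the ordinary Poincar\'e inequality and is stable under convolution. The next result shows that this stability disappears completely when the weight tends to infinity, even for measures with exponential tails.

\begin{theorem}\label{noweight}
Let $d\ge2$. Let $\omega$ be a weight tending to infinity at infinity, and let $\tilde\omega$ be any weight. There is a probability measure $\mu$, with a smooth positive density bounded by a constant times $e^{-|x|}$, such that $\mu$ satisfies both $P(\omega)$ and $cP(\omega)$, while $\mu*\mu$ satisfies neither $P(\tilde\omega)$ nor $cP(\tilde\omega)$.
\end{theorem}

For $0<\alpha<1$ and $\gamma\ge\alpha$, let $\mathcal S(\alpha,\gamma)$ be the set of probability measures which satisfy $P(\br\cdot^{1-\alpha})$ and have a density $p$ such that, for some $c,C>0$,
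$$e^{-C|x|^\gamma}\lesssim p(x)\lesssim e^{-c|x|^\alpha}.$$

\begin{theorem}\label{subbotin}
Let $d\ge2$, $0<\alpha<1$, $\gamma\ge\alpha$ and $\sigma=(1-\alpha)\gamma/\alpha$.
\begin{enumerate}
\item If $\mu_1,\mu_2\in\mathcal S(\alpha,\gamma)$, then $\mu_1*\mu_2$ satisfies $P(\br\cdot^\sigma)$.
\item If $\gamma>\alpha$, there is $\mu\in\mathcal S(\alpha,\gamma)$ with a smooth density such that $\mu*\mu$ fails $P(\tilde\omega)$ for every weight with $\tilde\omega(x)=o(|x|^\sigma)$ at infinity.
\end{enumerate}
\end{theorem}

Both lower bounds come from one construction, with a single pair of clusters at each scale.

\begin{proposition}\label{constr}
Let $d\ge2$ and $0<\alpha\le1$. Let $\Phi:[0,\infty)\to[0,\infty)$ be increasing, with $F(x)=e^{-\Phi(|x|)}$ integrable, and put $H(x)=e^{-|x|^\alpha}\one_{x_1\ge0}$. Let three sequences satisfy
\begin{equation}\label{cond}
\begin{gathered}
R_1\ge100d,\qquad R_{k+1}\ge2R_k,\qquad M_k\ge10R_k,\qquad M_{k+1}^\alpha\ge5M_k^\alpha,\\
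1\le\ell_k\le M_k,\qquad R_k\le\ell_kM_k^\alpha,\qquad\Phi(R_k/2)\ge10M_k^\alpha .
\end{gathered}
\end{equation}
There are functions $0\le G_k\lesssim e^{-|x|^\alpha}$, supported in the disjoint annuli $\mathcal A_k=\{M_k/2\le|x|\le2M_k\}$, with the following two properties. First,
\begin{equation}\label{gadget}
\int g^2G_k\lesssim\ell_k^2\int|\nabla g|^2G_k+\int_{\mathcal A_k}g^2H .
\end{equation}
Second, if $p$ is the probability density proportional to $F+H+\sum_kG_k$, then $\rho=p*p$ satisfies \eqref{neckhyp} with $K_k=-2R_ke_1+[-2,2]^d$.
\end{proposition}

\begin{proof}
Fix $k$ and drop the index. Put $m=e^{-4M^\alpha}$ and $c^\pm=-Re_1\pm Me_2$. Define two clusters, two larger cubes around them, and two tubes:
\begin{gather*}
C^\pm=c^\pm+[-1,1]^d,\qquad D^\pm=c^\pm+[-8,8]^d,\\
T^\pm=\{x:\ -R\le x_1\le1,\ \ 6\le x_2\mp M\le8,\ \ |x_j|\le1\text{ for }j\ge3\}.
\end{gather*}
With $w(t)=e^{(t+R)/\ell}$, let
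$$G_k(x)=m\sum_\pm\big(\one_{C^\pm}(x)+\ell^{-2}\one_{D^\pm}(x)+w(x_1)\one_{T^\pm}(x)\big).$$
This function is supported in $\mathcal A_k$. Since $R/\ell\le M^\alpha$, we have $G_k\lesssim e^{-3M^\alpha}$, and in particular $G_k\lesssim e^{-|x|^\alpha}$.

\smallskip
\emph{Proof of \eqref{gadget}.} Lemma \ref{local} (3), with $E=D^\pm\cap T^\pm$, gives
$$m\int_{D^\pm}g^2\lesssim\ell^2\int|\nabla g|^2G_k+m\int_{T^\pm}g^2w(x_1).$$
It remains to bound the last integral. For a Lipschitz function $u$ of one variable and $s\in[0,1]$, integration by parts with $w=\ell w'$ gives
$$\int_{-R}^su^2w\le\ell u^2(s)w(s)+\frac12\int_{-R}^su^2w+2\ell^2\int_{-R}^su'^2w .$$
Averaging over $s$, we get
$$\int_{-R}^1u^2w\le3\ell\int_0^1u^2w+4\ell^2\int_{-R}^1u'^2w .$$
We apply this along the segments of $T^\pm$ parallel to $e_1$. On $T^\pm\cap\{x_1\ge0\}$ we have
$$\ell m\,w(x_1)\lesssim Me^{-3M^\alpha}\lesssim e^{-2M^\alpha}\le H,$$
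and \eqref{gadget} follows.

\smallskip
\emph{Proof of \eqref{neckhyp}.} Since $C^++C^-=K$, we have $\int_K\rho\gtrsim m^2$. Let $z\in2K\setminus K$, so that $z_1\le-2R+4$ and $|z_2|\le4$. We must show that $\rho(z)\lesssim\ell^{-2}m^2$. Note that $e^{-10M^\alpha}\lesssim\ell^{-2}m^2$.

Terms containing $\sum_{j>k}G_j$ are at most a constant times the supremum of this sum, which is $O(e^{-15M^\alpha})$.

The function $\tilde H=H+\sum_{j<k}G_j$ is supported in $\{x_1\ge-R/2-8\}$, and $G_k$ is supported in $\{x_1\ge-R-8\}$. Hence $\tilde H*\tilde H$ and $\tilde H*G_k$ vanish at $z$. In $F*\tilde H$, $F*G_k$ and $F*F$, a factor $F$ is always evaluated at a point with first coordinate at most $-R/2$. These terms are therefore $O(e^{-\Phi(R/2)})=O(e^{-10M^\alpha})$.

Finally consider $G_k*G_k(z)$. If $x+y=z$ with $x$ and $y$ in the support of $G_k$, then $x_1,y_1\le-R+12$. So $G_k(x)$ and $G_k(y)$ are $O(m)$, and the products involving $\ell^{-2}\one_{D^\pm}$ contribute $O(\ell^{-2}m^2)$. The other products vanish at $z$. Indeed, two pieces with the same sign give $|x_2+y_2|\ge2M-16$. With opposite signs, a tube and a cluster or two tubes give $x_2+y_2\ge5$, and two clusters give a point of $K$.
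\end{proof}

\begin{proof}[Proof of Theorem \ref{noweight}]
The function $\inf_y(\omega(y)+|x-y|)$ is a smaller weight which still tends to infinity. So we may assume that $\omega$ is Lipschitz, hence moderate. Take
$$\alpha=1,\qquad R_k=100d\,2^k,\qquad\ell_k=k\sup_{B_{3R_k}}\tilde\omega .$$
Choose inductively $M_k\ge\max(10R_k,\ell_k,5M_{k-1})$, with $M_0=0$, so large that $\omega\ge\ell_k$ on $\mathcal A_k$. Then choose $\Phi$ continuous and piecewise linear, with $\Phi(0)=0$, $\Phi'\ge1$ and $\Phi(R_k/2)\ge10M_k$. Conditions \eqref{cond} hold. Let $p$ be the density given by Proposition \ref{constr}. It is regular and satisfies $p\lesssim e^{-|x|}$.

By Lemma \ref{cone} (3), $F$ and $H$ satisfy \eqref{L} with weight $1$. Summing \eqref{gadget} over $k$ then gives \eqref{L} for $p$ and $\omega$. Dividing \eqref{gadget} by $\ell_k^2$ before summing gives \eqref{cL}. Let $\mu$ be the convolution of $p$ with a smooth probability density supported in $B_{1/8}$. By Lemma \ref{local} and Proposition \ref{light}, $\mu$ satisfies $P(\omega)$ and $cP(\omega)$.

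If $\mu*\mu$ satisfied $P(\tilde\omega)$ or $cP(\tilde\omega)$, Lemma \ref{neck} would give $\ell_k\lesssim\sup_{2K_k}\tilde\omega\le\ell_k/k$ for all $k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{subbotin}]
(1) Let $p_1$ and $p_2$ be the densities. As in \eqref{rholow}, $\rho=p_1*p_2$ satisfies $\rho(z)\gtrsim e^{-C'\br z^\gamma}$ for some $C'$. If $L=L_0\br z^{\gamma/\alpha}$ with $L_0$ large enough, then
$$\int_{|x|>L}\br x^2p_1(x)p_2(z-x)\,dx\lesssim e^{-cL^\alpha/2}\lesssim\rho(z).$$
Hence $\E[\br X^{2-2\alpha}\mid Z=z]\lesssim\br z^{2\sigma}$, and the same holds for $Y$. We conclude by \eqref{tensor}.

(2) Take $\Phi(t)=t^\gamma$, $\ell_k=M_k^{1-\alpha}$ and $R_k=2(10M_k^\alpha)^{1/\gamma}$. Since $\gamma>\alpha$, conditions \eqref{cond} hold if $M_1$ is large and $M_k$ grows fast enough. The density $p$ of Proposition \ref{constr} satisfies $e^{-|x|^\gamma}\lesssim p\lesssim e^{-|x|^\alpha}$. We have $\ell_k\asymp\br x^{1-\alpha}$ on $\mathcal A_k$, so \eqref{gadget} and Lemma \ref{cone} (2) give \eqref{L} for $p$ with weight $\br\cdot^{1-\alpha}$. Smoothing as above gives $\mu\in\mathcal S(\alpha,\gamma)$. If $\mu*\mu$ satisfies $P(\tilde\omega)$, Lemma \ref{neck} gives $\sup_{2K_k}\tilde\omega\gtrsim\ell_k\asymp R_k^\sigma$. Since $|x|\asymp R_k$ on $2K_k$, the proof is complete.
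\end{proof}

\begin{remark}\textbf{Weak versus weighted inequalities.}
Take $\omega=\tilde\omega=\br\cdot$ in the proof of Theorem \ref{noweight}. Since $\mu$ satisfies $cP(\br\cdot)$ and has exponential tails, $\beta_\mu(s)\lesssim\ln^2(1/s)$ for $s\le1/4$ (see \cite[Theorem 3.4]{CCG}, which comes from \cite{CGGR}). The same bound then holds for $\eta=\mu*\mu$. Because of the term $H$, we also have $\eta(|y|>r)\gtrsim e^{-r}$. Hence
$$\frac1{\beta_\eta\big(\frac14\eta(|y|>|x|)\big)}\gtrsim\br x^{-2}.$$
Corollary 4.4 of \cite{CCG} asserts the converse inequality \eqref{cP} with the left hand side in place of $\omega^{-2}$. It would give $cP(\br\cdot)$ for $\eta$, so it cannot hold as stated when $d\ge2$. The rearrangement step in the proof of Proposition 4.3 of that paper treats $u\mapsto1/(4\beta_\mu(u/4))$ as non-increasing, whereas it is non-decreasing. Neither statement is used here.\hfill$\diamondsuit$
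\end{remark}

\appendix
\section{Proofs of Section 2}\label{app}

\noindent\textbf{Proof of Lemma \ref{local}}
\begin{proof}
For (1), take $g=f-c$, where $c$ is the Lebesgue average of $f$ on $B_r$, and use the Poincar\'e inequality of the ball.

If $\eta$ is a probability measure and $\eta(E)>0$, then $\eta(E)(\int g\,d\eta)^2\le2\Var_\eta(g)+2\int_Eg^2d\eta$. Hence
\begin{equation}\label{anchor}
\int g^2d\eta\le\frac3{\eta(E)}\Big(\Var_\eta(g)+\int_Eg^2d\eta\Big).
\end{equation}
Taking $\eta=\mu$ and $E=B_1$ gives (2). Taking for $\eta$ the uniform distribution on $D$ gives (3).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{cone}}
\begin{proof}
Put $w(t)=h(t)t^{d-1}$ and $T(t)=\int_t^\infty w$, and view $\omega$ as a function of the radius. In the three cases $T(t)\lesssim\omega(t)w(t)$ for $t\ge1$. Let $u(t)=g(te)$ for a unit vector $e\in\Gamma$. For $s\in[1,2]$,
$$\int_s^\infty u^2w=u^2(s)T(s)+2\int_s^\infty uu'T\le u^2(s)T(1)+\frac12\int_s^\infty u^2w+C\int_s^\infty u'^2\omega^2w .$$
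Absorb the middle term, average over $s$ and integrate over $e$. This controls the integral over $\Gamma\setminus B_2$. On $B_2$ it suffices to note that $h$ is bounded.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{neck}}
\begin{proof}
Drop the index, and put $m=\int_K\rho$ and $s=\sup_{2K}\tilde\omega$. Take a smooth $f$ equal to $1$ on $\frac54K$ and to $0$ outside $\frac74K$, with $|\nabla f|\lesssim1/r$. The measure $\eta=\rho*\kappa$ gives mass at least $m$ to $\frac54K$. On $\frac74K\setminus\frac54K$ its density is at most $\sup_{2K\setminus K}\rho$. Hence $\int|\nabla f|^2d\eta\lesssim m/\ell^2$.

For every $c$, the bound $|f-c|\ge1/2$ holds on all of $\frac54K$ or on all of $B_1$. Since $m\le1$ and $s\ge1$, this gives
$$\Var_\eta(f)\gtrsim m\qquad\text{and}\qquad\inf_c\int(f-c)^2\tilde\omega^{-2}d\eta\gtrsim m/s^2 .$$
Either of $P(\tilde\omega)$ and $cP(\tilde\omega)$ thus implies $m\lesssim s^2m/\ell^2$.
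\end{proof}

\noindent\textbf{Proof of Proposition \ref{light}}
\begin{proof}
The density of $\mu*\nu$ is locally bounded away from $0$, so it suffices to prove \eqref{L}. Let $X$ and $Y$ be independent with laws $\mu$ and $\nu$, and let $Z=X+Y$. Fix $R$. For $|y|\le R$ we have $\omega(x)\asymp\omega(x+y)$. Applying \eqref{L} for $\mu$ to $g(\cdot+y)$ and integrating over $y\in B_R$ gives
$$\E[g^2(Z)\one_{|Y|\le R}]\lesssim\E[|\nabla g(Z)|^2\omega^2(Z)]+\int_{B_{1+R}}g^2dx .$$
This settles the compactly supported case, and the same argument applies to \eqref{cL}. If $\nu$ satisfies the Poincar\'e inequality, choose $R$ with $\nu(B_R)>0$. Applying \eqref{anchor} to $\nu$ and $g(x+\cdot)$ and integrating in $x$, we get
$$\E g^2(Z)\lesssim\E|\nabla g(Z)|^2+\E[g^2(Z)\one_{|Y|\le R}].$$
Together with the previous bound, this gives \eqref{L}.
\end{proof}

\end{document}
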